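# A MULTISCALE ANCHOR FOR SAMPLED FEDERATED LEARNING: OPTIMAL VARIANCE REDUCTION UNDER MULTIPLICATIVE HESSIAN SIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned federated methods converge at a rate set by the ratio $K$ between client curvature and the curvature of a reference loss held by the server. This rate is independent of the condition number $\kappa$ of the reference, but every step contacts all $N$ clients. When clients are sampled and the reference is not quadratic, existing worst-case guarantees lose a power of $\kappa$. We show that the true loss is logarithmic. Our method sums dyadic rescalings of the reference around an anchor point. It reaches relative accuracy $\varepsilon$ in $O((N+K\log 2\kappa)\log(1/\varepsilon))$ client contacts, keeps no client state, and tolerates biased solver errors. Conversely, once $\kappa$ exceeds a fixed power of $K$, every protocol needs $\Omega(N+K\min\{N,\log\kappa\}\log(1/\varepsilon))$ contacts. The lower bound allows adaptive client selection, unlimited local computation and memory, and arbitrary replies of polynomial length. In this regime, a constant-factor error reduction therefore costs $\Theta(N+K\min\{N,\log\kappa\})$ contacts, whereas $O(N+\sqrt{NK})$ suffice for quadratics.

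## 1 INTRODUCTION

DANE uses a local loss to precondition the global gradient (Shamir et al., 2014), and FedDANE estimates that gradient from sampled clients (Li et al., 2019). Anonymous (2027) places both in a mean-anchored family, FES-MA, whose clients retain their history. That work analyzes the effect of history for one step on quadratic losses and leaves the variance of the sampled correction inside an assumed error budget. We ask what sampling costs for nonlinear losses, and whether any use of history can lower that cost.

We measure heterogeneity multiplicatively: client Hessians are bounded by $K$ times the Hessian of a reference loss. With full participation, the Bregman gradient method needs $O(K)$ steps per constant-factor reduction (Bauschke et al., 2017; Lu et al., 2018). Its accelerated and variance-reduced versions involve an additional gain $G$, which measures how far the reference is from quadratic (Hendrikx et al., 2020; Dragomir et al., 2021). Under further regularity this gain tends to one near the solution, but its general bound is $\kappa$. Zhang (2024) instead assumes that the reference is locally well conditioned. Results under additive Hessian similarity (Khaled & Jin, 2023; Lin et al., 2023) also give powers of $\kappa$ here, because Hessians with a bounded ratio can have a large difference.

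Bregman first-order methods cannot be accelerated in general (Dragomir et al., 2022), even with the entropy as reference (Aguirre & Ostrovskii, 2026). Those results concern one function accessed through its gradients. The standard finite-sum and federated lower bounds restrict the algorithm to an oracle or span model (Arjevani & Shamir, 2015; Woodworth & Srebro, 2016; Wang, 2026). To our knowledge, no earlier result determines whether variance reduction must depend on the conditioning of the reference.

**Table 1:** Client contacts per constant-factor error reduction under (2.1). The two gains $G$ are defined differently; both are bounded by $\kappa$.

| Method | Participation | Reference | Contacts |
|---|---|---|---|
| Bregman gradient (2018) | Full | General | $O(NK)$ |
| SPAG (2020) | Full | General | $O(N\sqrt{KG})$ |
| Bregman SAGA (2021) | Sampled | General | $O(N+KG)$ |
| Katyusha (Allen-Zhu, 2018) | Sampled | Not used | $O(N+\sqrt{NK\kappa})$ |
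| Katyusha in the reference norm | Sampled | Quadratic | $O(N+\sqrt{NK})$ |
| **Theorem 2.1** | Sampled, inexact solves | General | $O(N+K\log 2\kappa)$ |
| **Theorem 2.2** | Any adaptive protocol | General, $\kappa\ge K^{16}$ | $\Omega(N+K\min\{N,\log\kappa\})$ |

**Contributions.** We construct a mirror map that controls the SVRG correction of Johnson & Zhang (2013) under the Hessian comparison alone. It replaces the gain by $\log\kappa$. We then prove an information-theoretic lower bound showing that both the linear dependence on $K$ and the logarithm are necessary. In the stated regime, persistent client states, momentum and additional local work improve the worst case by at most a constant factor.

## 2 SAMPLED OPTIMIZATION UNDER MULTIPLICATIVE SIMILARITY

### 2.1 PROBLEM AND ALGORITHM

Client $i$ holds $f_i\in C^2(\mathbb R^d)$, and the objective is $\Phi=N^{-1}\sum_i f_i$. The server knows a reference $h\in C^2(\mathbb R^d)$ such that, at every point,

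$$0\preceq\nabla^2f_i\preceq K\nabla^2h,\qquad \nabla^2h\preceq\nabla^2\Phi,\qquad \mu I\preceq\nabla^2h\preceq LI. \tag{2.1}$$

Here $\mu>0$ and $\kappa=L/\mu$. The first two conditions hold, for example, when all losses are weighted sums of common convex sample losses and each client's weights lie between $1$ and $K$ times those of $h$.

Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$, and let $x^\star$ minimize $\Phi$. We track

$$\Delta(x)=\langle\nabla\Phi(x),x-x^\star\rangle=D_\Phi(x,x^\star)+D_\Phi(x^\star,x).$$

This quantity dominates $\Phi(x)-\Phi(x^\star)$, $D_h(x^\star,x)$ and $\mu\|x-x^\star\|^2$. An *$\varepsilon$-solution* is a point $\hat x$ with $\Phi(\hat x)-\Phi(x^\star)\le\varepsilon\Delta(0)$.

For an anchor $w$, define the *multiscale reference*

$$h^w(x)=\sum_{j\ge0}2^jD_h\big(w+2^{-j}(x-w),\,w\big). \tag{2.2}$$

**Algorithm 1** Multiscale-anchored sampling.

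1. Initialize $w=0$ and set $T=\lceil10K(2+\log_2\kappa)\rceil$. Each epoch performs Steps 2–4.
2. Contact every client once to obtain $g=\nabla\Phi(w)$. Set $x^0=w$.
3. For $k=0,\dots,T-1$, draw a client $i$ uniformly and form $v_k=\nabla f_i(x^k)-\nabla f_i(w)+g/2$. The server computes
$$x^{k+1}\approx\operatorname*{argmin}_x\ \langle v_k,x\rangle+KD_{h^w}(x,x^k).$$
4. Replace $w$ by one of $x^1,\dots,x^T$, chosen uniformly.

Let $\Theta_k=v_k+K(\nabla h^w(x^{k+1})-\nabla h^w(x^k))$ be the residual of the solve. Let $\mathbf E_k$ condition on the history before the $k$th draw. As in Anonymous (2027), we impose a conditional mean-square criterion:

$$\mathbf E_k\|\Theta_k\|^2\le10^{-4}\Big(\frac{\|g\|^2}{K\kappa}+\mu^2\|x^k-w\|^2\Big). \tag{2.3}$$

The errors may be biased and may depend on the sampled client.

### 2.2 CONVERGENCE WITH SAMPLED CLIENTS AND INEXACT SOLVES

**Theorem 2.1 (Upper bound).** *Under (2.1) and (2.3), the anchor $w^r$ after $r$ epochs satisfies*

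$$\mathbf E\Delta(w^r)\le(2/3)^r\Delta(0).$$

*Hence, for $\varepsilon\le1/2$, Algorithm 1 returns an $\varepsilon$-solution with probability at least $2/3$ after $O((N+K\log2\kappa)\log(1/\varepsilon))$ client contacts.*

Appendix A gives the proof. No Lipschitz bound on the Hessians, self-concordance, or bound on gradient dissimilarity is needed.

### 2.3 A LOWER BOUND FOR ALL PROTOCOLS

A *protocol* builds a public record using shared randomness. In each contact, the server selects a client based on the record. That client knows its entire loss, sees the record, and has unlimited computation and memory. It appends at most $B$ arbitrary bits and the exact real-valued answers to at most $B$ queries, where $B\ge2$.

A query asks either for the value and derivatives of $f_i$ at a point, or for $\operatorname{argmin}(f_i+r)$ with $r$ proper, closed and convex. Each query must be determined by the record preceding it, and the output by the final record. The model contains Algorithm 1. It also contains FedDANE and FES-MA, with exact proximal solves or a bounded number of local gradient steps.

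Let $Q(\varepsilon)$ be the smallest contact budget with which some protocol returns an $\varepsilon$-solution with probability at least $2/3$ on every instance of (2.1), in every dimension.

**Theorem 2.2 (Lower bound).** *There are absolute constants $c_0,K_0>0$ with the following property. Suppose $N\ge2$, $K\ge K_0$, $\kappa\ge K^{16}$ and $\varepsilon\le10^{-5}$. Let $\alpha\ge1$ satisfy $\max\{B,\log(1/\varepsilon)\}\le\kappa^\alpha$. Then*

$$Q(\varepsilon)\ge c_0\Big(N+\frac K\alpha\min\{N,\log\kappa\}\log\frac1\varepsilon\Big).$$

*The hard instances are $C^\infty$, have dimension $O(\kappa^2\log^2(1/\varepsilon))$, and also satisfy $\nabla^2h\preceq\nabla^2f_i$ for every client.*

Thus replies whose length is any fixed polynomial in the dimension affect only the constant.

**Corollary 2.3 (Minimax complexity).** *Under the conditions of Theorem 2.2, fix $\alpha$. If $N\le K\log\kappa$, or if $\varepsilon$ is a fixed constant, then*

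$$Q(\varepsilon)=\Theta\big((N+K\min\{N,\log\kappa\})\log(1/\varepsilon)\big).$$

In particular, the best guarantee that does not involve $\kappa$ is the full-participation rate $NK\log(1/\varepsilon)$.

**Scope of the parameter conditions.** The exponent $16$ is not optimized. Some lower bound on $\kappa$ is necessary, since $\kappa=1$ permits the rate $N+\sqrt{NK}$. When $N\gg K\log\kappa$, our bounds differ by the factor $\log(1/\varepsilon)$ on the term $N$. Server computation is not charged.

## 3 THE MULTISCALE ANCHOR

### 3.1 A ONE-SIDED BOUND ON THE SAMPLED CORRECTION

Euclidean analyses use the fact that halving a step quarters its divergence. A general Bregman divergence lacks this property, and the gain $G$ accounts for the discrepancy. The following inequality avoids that scaling argument.

**Lemma 3.1 (Midpoint inequality).** *Let $h$ be as in (2.1) and let $0\preceq\nabla^2f\preceq K\nabla^2h$. For all $w,x,y$,*

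$$\Big\langle\nabla f(x)-\nabla f(w),\ \frac{x+w}2-y\Big\rangle\le KD_{h^w}(y,x), \tag{3.1}$$

$$h^w\Big(\frac{x+w}2\Big)\le\frac{2+\log_2\kappa}2\,D_h(x,w). \tag{3.2}$$

*Proof.* Translate so that $w=0$, and subtract from $f$ and $h$ their affine approximations at $0$. Define $f^w$ as in (2.2). Bounded Hessians justify termwise differentiation:

$$\nabla f^w(x)=\sum_{j\ge0}\nabla f(2^{-j}x),\qquad \nabla^2f^w(x)=\sum_{j\ge0}2^{-j}\nabla^2f(2^{-j}x).$$

The first sum gives $\nabla f^w(x)-\nabla f^w(x/2)=\nabla f(x)$. The second shows that $f^w$ and $Kh^w-f^w$ are convex. By the three-point identity (Chen & Teboulle, 1993),

$$\langle\nabla f(x),x/2-y\rangle=D_{f^w}(y,x)-D_{f^w}(y,x/2)-D_{f^w}(x/2,x)\le KD_{h^w}(y,x).$$

For (3.2), convexity gives $2^jh(2^{-j}x)\le h(x)$. The Hessian bounds give $2^jh(2^{-j}x)\le\kappa2^{-j}h(x)$. Therefore

$$h^w(x/2)=\tfrac12\sum_{j\ge1}2^jh(2^{-j}x)\le\tfrac12h(x)\sum_{j\ge1}\min\{1,\kappa2^{-j}\}\le\tfrac12(2+\log_2\kappa)h(x).\qquad\square$$

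### 3.2 INTERPRETATION AND IMPLEMENTATION

**Connections to existing algorithms.** Without its history term, the FES-MA response of client $i$ is a mirror step with reference $f_i+\|\cdot\|^2/(2\beta)$. That step uses the reference at a single scale. Formula (2.2) also includes curvature from points between the iterate and the anchor, along the segment that determines $\nabla f_i(x)-\nabla f_i(w)$.

For quadratic $h$ we have $h^w=2D_h(\cdot,w)$, and Algorithm 1 is preconditioned SVRG with a damped anchor gradient. Applied to the hinge $(x-1)_+$ at $w=0$, the transform gives $\sum_j(x-2^j)_+$, which grows like the entropy $x\log_2x$. The midpoint in (3.1) then plays the role of the multiplicative slack in the weighted-majority bound (Littlestone & Warmuth, 1994).

**Finitely many scales suffice.** Suppose Step 3 is solved exactly using only the terms $j<J$ of (2.2). Strong convexity gives $\|x^{k+1}-x^k\|\le\|v_k\|/(K\mu)$, and the omitted tail has a $2^{1-J}L$-Lipschitz gradient. Hence

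$$\|\Theta_k\|\le2^{1-J}\kappa\|v_k\|\le2^{1-J}\kappa\big(KL\|x^k-w\|+\|g\|/2\big).$$

Criterion (2.3) therefore holds with $J=O(\log(2K\kappa))$.

## 4 HETEROGENEOUS LOSSES THAT HIDE A PATH

### 4.1 A SEARCH PROBLEM ON A TREE

Fix integers $M\ge2$ and $\lambda\ge1$. Put $\Sigma=\{0,1\}^\lambda$ and $t=\max\{1,\lfloor M/20\rfloor\}$, so that $t\ge M/40$. Appendix B.1 provides a code $\mathcal C\subseteq\Sigma^M$ with three properties:

- **(C1)** Distinct words differ in at least $t$ positions.
- **(C2)** Any $t$ positions of a uniform word are independent and uniform.
- **(C3)** Its size satisfies $b:=|\mathcal C|\ge2^{2\lambda t}$.

Consider the tree whose nodes are strings over $\mathcal C$ of length at most $n$. A *table* assigns a label $\sigma_u\in\Sigma^M$ to every internal node $u$. It is *valid* if the walk $u_0=\varnothing$, $u_{j+1}=u_j\sigma_{u_j}$ meets only labels in $\mathcal C$. Player $k\in\{1,\dots,M\}$ holds the $k$th symbol of every label.

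Under the *planted law* $\mathcal P_n$, labels on the walk are independent and uniform in $\mathcal C$. All other labels are independent and uniform in $\Sigma^M$. A *phase* is a public conversation of $C$ bits among at most $t$ adaptively chosen players.

**Proposition 4.1 (Progress per phase).** *Let $R\ge0$ and $\ell\ge1$ be integers with $R\ell<n_0\le n$. Under $\mathcal P_n$, any protocol with $R$ phases outputs $u_{n_0}$ with probability at most*

$$\tfrac14+R\sqrt{C\,2^{-\lambda t\ell}}.$$

This is a pointer-chasing problem (Nisan & Wigderson, 1993), and we use round elimination (Miltersen et al., 1998; Sen & Venkatesh, 2008). The code makes the planted walk undetectable by any $t$ players.

### 4.2 A CONVEX REALIZATION

**Proposition 4.2 (Hard instances).** *Let $N\ge M$, $0<\eta\le1/10$ and $\varepsilon\le10^{-5}$. Set*

$$\zeta=\frac\eta{2b},\qquad n_0=\Big\lfloor\frac{\ln(1/\varepsilon)}{10\eta}\Big\rfloor,\qquad n=n_0+\lceil1/\eta\rceil.$$

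*Split the clients into $M$ groups, each of size at least $\lfloor N/M\rfloor$. There are $C^\infty$ functions $h,f_1,\dots,f_N$ in dimension $O(n^2\zeta^{-8}b\log b)$ such that:*

1. *The reference $h$ is independent of the table. The losses in group $k$ depend only on the symbols of player $k$.*
2. *We have $\nabla^2h\preceq\nabla^2f_i\preceq(1+80/\eta)\nabla^2h$. The condition number of $h$ is at most $C_1\zeta^{-7}$, with $C_1$ absolute.*
3. *A client can convey the exact answer to any query in $O(n^2\zeta^{-4}\log b)$ bits.*
4. *For every valid table, $u_{n_0}$ can be recovered from any $\varepsilon$-solution.*

A public term passes mass from each node to its children. Each client charges a toll on the children that contradict its symbol. By (C1), a constant fraction of clients charge every wrong child, so the minimizer follows the walk.

The reference charges a small toll $\eta$ on every child, which yields the Hessian comparison. The mass consequently persists for about $1/\eta\asymp K$ levels. Identifying each level takes about $M$ contacts, while the condition number is polynomial in $K$ and $2^{\lambda M}$. This allows $M\asymp\min\{N,\log\kappa\}$.

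The construction draws on chains with flat regions (Woodworth & Srebro, 2016) and on hinges along exponentially many nearly orthogonal directions (Feldman, 2016). Assadi et al. (2019) earlier reduced pointer chasing to cut problems.

## 5 CONCLUSION

Under multiplicative Hessian similarity, variance reduction extends to nonlinear references at a logarithmic cost, and this cost is necessary. In the regime of Corollary 2.3, the better of two methods with stateless clients is optimal: Algorithm 1 and the full-participation Bregman gradient method. The speedup available for quadratic references does not extend to general losses. Sharp round bounds for intermediate cohort sizes, and the nonconvex case, are not settled here.

## PROOF GUIDE

| Result | Proof location |
|---|---|
| Theorem 2.1 | Appendix A |
| Existence of the code; Proposition 4.1 | Appendix B |
| Proposition 4.2 | Appendix C |
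| Theorem 2.2; Corollary 2.3 | Appendix D |

## A PROOF OF THEOREM 2.1

Condition on the start of an epoch and translate so that $w=0$. Put $u=x^\star/2$ and $\Delta_k=\Delta(x^k)$, so that $\Delta_0=-\langle g,x^\star\rangle$. Define

$$V_k=KD_{h^w}(u,x^k)+\tfrac12\langle g,x^k-u\rangle,\qquad \psi_k=\tfrac12\Delta_k-\tfrac14\Delta_0.$$

Direct expansion gives

$$\langle\nabla\Phi(x^k)-g,\ x^k/2-u\rangle+\tfrac12\langle g,x^k-u\rangle=\psi_k. \tag{A.1}$$

The map $\nabla h^w$ is Lipschitz and strongly monotone. By (2.3) and induction, the iterates are square integrable, so all expectations below are finite.

**One step.** The three-point identity and the definition of $\Theta_k$ give

$$K\big[D_{h^w}(u,x^k)-D_{h^w}(u,x^{k+1})\big]=KD_{h^w}(x^{k+1},x^k)+\langle v_k-\Theta_k,x^{k+1}-u\rangle.$$

Bound the first term on the right from below by (3.1), with $f=f_i$, $x=x^k$ and $y=x^{k+1}$. The pairing of the sampled correction with $x^{k+1}$ cancels, leaving

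$$V_k-V_{k+1}\ge\langle\nabla f_i(x^k)-\nabla f_i(0),\ x^k/2-u\rangle+\tfrac12\langle g,x^k-u\rangle-\langle\Theta_k,x^{k+1}-u\rangle.$$

Averaging over $i$ and using (A.1),

$$\mathbf E_kV_{k+1}\le V_k-\psi_k+\mathbf E_k\langle\Theta_k,x^{k+1}-u\rangle. \tag{A.2}$$

**Endpoints.** Apply (3.1) with $f=\Phi$, $x=x^T$ and $y=u$. Together with (A.1), it gives $V_T\ge\psi_T$. Also $V_0=Kh^w(u)+\psi_0$. By (3.2), $D_h(x^\star,0)\le\Delta_0$, and the choice of $T$, we have $Kh^w(u)\le T\Delta_0/20$. Summing (A.2) yields

$$\sum_{k=1}^T\mathbf E\psi_k\le\frac{T\Delta_0}{20}+\sum_{k=0}^{T-1}\mathbf E\langle\Theta_k,x^{k+1}-u\rangle. \tag{A.3}$$

**Solver errors.** Since $\Phi$ is convex and $KL$-smooth, $\|g\|^2\le KL\Delta_0$. Strong convexity gives

$$\mu\|x^k\|^2\le2\Delta_k+2\Delta_0,\qquad \mu\|x^{k+1}-u\|^2\le2\Delta_{k+1}+\tfrac12\Delta_0.$$

Thus (2.3) implies $\mathbf E_k\|\Theta_k\|^2\le10^{-4}\mu(3\Delta_0+2\Delta_k)$. By Young's inequality,

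$$\mathbf E\langle\Theta_k,x^{k+1}-u\rangle\le\frac{50}\mu\mathbf E\|\Theta_k\|^2+\frac\mu{200}\mathbf E\|x^{k+1}-u\|^2\le\frac{\frac74\Delta_0+\mathbf E\Delta_k+\mathbf E\Delta_{k+1}}{100}.$$

**Contraction.** Let $A=T^{-1}\sum_{k=1}^T\mathbf E\Delta_k$, the expected value of $\Delta$ at the next anchor. Since $T\ge4$, (A.3) gives

$$\frac A2-\frac{\Delta_0}4\le\frac{\Delta_0}{20}+\frac{A+\Delta_0}{50}.$$

Hence $A\le\frac23\Delta_0$. An epoch uses $N+T$ contacts. Markov's inequality after $\lceil\log_{3/2}(3/\varepsilon)\rceil$ epochs completes the proof. $\square$

## B THE TREE SEARCH PROBLEM

### B.1 EXISTENCE OF THE CODE

It suffices to treat $\lambda=1$, because stacking $\lambda$ independently chosen binary codewords preserves (C1)–(C3). If $t=1$, take $\{0,1\}^M$.

Otherwise $M\ge40$, and we use the Gilbert–Varshamov argument. Choose a uniform binary matrix with $r=\lfloor M/2\rfloor$ rows and $M$ columns. At most $2^{0.3M}$ binary vectors have weight at most $t$. Some nontrivial combination of rows has such a weight with probability at most $2^{r-0.7M}$. Some nonempty set of at most $t$ columns sums to zero with probability at most $2^{0.3M-r}$.

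These probabilities sum to less than one. When neither event occurs, the row space has dimension $r\ge2t$ and satisfies (C1) and (C2). $\square$

### B.2 PROOF OF PROPOSITION 4.1

We use induction on $R$. For $R=0$, the node $u_{n_0}$ is uniform among at least four possibilities.

For $R\ge1$, fix the coins so that the protocol is deterministic and its success probability does not decrease. Let $Y$ consist of the labels at depths below $\ell$; it determines $U=u_\ell$. For a node $v$ at depth $\ell$, let $X^v$ be the table on its subtree, and put $X=(X^v)_v$. Given $Y$, these tables are independent. The table $X^U$ has law $\mathcal P_{n-\ell}$ and the others are uniform. A subscript $S$ restricts all labels to the players in $S$.

**The view of a small coalition.** Let $|S|\le t$. Revealing labels level by level and using (C2) shows that the $S$-symbols of a planted table are independent and uniform. Hence $Y_S$ is uniform, and $X_S$ is uniform and independent of $Y$.

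Let $m_\ell$ be the number of nodes at depths below $\ell$. Given $U=v$, all but $\ell$ of their labels are uniform. Therefore

$$\mathbb P(U=v,\ Y_S=y)\le b^{-\ell}|\Sigma|^{-|S|(m_\ell-\ell)}.$$

Dividing by $\mathbb P(Y_S=y)=|\Sigma|^{-|S|m_\ell}$ and using (C3),

$$\mathbb P(U=v\mid Y_S)\le2^{-\lambda t\ell}. \tag{B.1}$$

**Information in the first phase.** Let $\Pi$ be the transcript of the first phase. Fix a value $\pi$, and let $S$ be its set of speakers. The event $\{\Pi=\pi\}$ depends only on $(Y_S,X_S)$. Given $Y$ and this event, $X_S$ is uniform on a set of density $p_\pi=\mathbb P(\Pi=\pi\mid Y)$.

Let $k_{\pi,v}$ be the relative entropy, in bits, of the resulting law of $X^v_S$ from the uniform law. Both $p_\pi$ and $k_{\pi,v}$ depend only on $Y_S$. Subadditivity of entropy gives

$$\sum_vk_{\pi,v}\le\log_2(1/p_\pi).$$

Given $Y$ and $X_S$, the remaining symbols of $X^U$ follow $\mathcal P_{n-\ell}$ conditioned on $X^U_S$. By the chain rule, the conditional law of the whole table $X^U$ has relative entropy $k_{\pi,U}$ from $\mathcal P_{n-\ell}$.

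Put $Z=(Y,\Pi)$. Applying (B.1) separately for each $\pi$,

$$I(X^U;Z)=\sum_\pi\mathbf E[p_\pi k_{\pi,U}]\le2^{-\lambda t\ell}\sum_\pi\mathbf E\Big[p_\pi\log_2\frac1{p_\pi}\Big]=2^{-\lambda t\ell}H(\Pi\mid Y)\le C2^{-\lambda t\ell}.$$

By Pinsker's inequality, the law of $(Z,X^U)$ is within total variation distance $\sqrt{C2^{-\lambda t\ell}}$ of the product of its marginals.

**Eliminating the phase.** Given $Y$ and $X^U$, the players' symbols in the other subtrees are independent. The event $\{\Pi=\pi\}$ is an intersection of one condition on each player's input. These symbols therefore remain independent across players given $(Z,X^U)$. Each player's conditional law depends only on $Z$ and that player's share of $X^U$.

Now give the players a fresh input $X'\sim\mathcal P_{n-\ell}$. They publicly sample $Z$ from its marginal and place $X'$ below $U$. Each privately completes its input from the conditional law just described, choosing arbitrarily if that law is undefined. They run the remaining $R-1$ phases and delete the first $\ell$ letters of the output.

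Applied to the true joint law of $(Z,X^U)$, this procedure reproduces the original experiment. Under the product law, its success probability drops by at most $\sqrt{C2^{-\lambda t\ell}}$. The induction hypothesis for depths $n-\ell$ and $n_0-\ell$ finishes the proof. $\square$

## C PROOF OF PROPOSITION 4.2

### C.1 DIRECTIONS AND LINKS

Set $q=1-2\eta$, $\mu=\eta/q$ and $\nu=\zeta^4/33$. Note that $q\ge4/5$ and $b+1\le1/\zeta$.

For the internal nodes, choose unit vectors $p_u\in\mathbb R^m$ with $|\langle p_u,p_v\rangle|\le\nu$ for $u\ne v$. Random sign vectors, Hoeffding's inequality and a union bound allow $m=\lceil5n\nu^{-2}\ln b\rceil$. Let $(e_c)_{c\in\mathcal C}$ be the standard basis of $\mathbb R^b$. Put $a_{uc}=p_u\otimes e_c$, and let $a_\varnothing\in\mathbb R^{mb}$ be any unit vector. Siblings are then orthogonal, and distinct nodes of equal depth satisfy $|\langle a_u,a_v\rangle|\le\nu$.

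Choose a $C^\infty$ convex function $\varphi$ that vanishes on $(-\infty,\zeta]$, has slope one on $[2\zeta,\infty)$, and satisfies $\varphi''\le2/\zeta$.

The variable is $x=(x_0,\dots,x_n)$ with $x_j\in\mathbb R^{mb}$, which gives the stated dimension. For $0\le j<n$, *link* $j$ uses the rescaled pair $z=(y,y')=q^{-j}(x_j,x_{j+1})$. It has two kinds of terms:

$$\text{transfers}\quad\varphi\Big(\langle a_u,y\rangle-\sum_{c\in\mathcal C}\langle a_{uc},y'\rangle-2\zeta\Big),\qquad|u|=j;$$

$$\text{tolls}\quad\varphi(\langle a_v,y'\rangle),\qquad|v|=j+1.$$

**Few terms are active.** Suppose $\|z\|\le4$. Call a node *lit* if its inner product with the corresponding block of $z$ has absolute value at least $\zeta^2$.

Any family of at most $1/\nu$ vectors of equal depth has a Gram matrix of norm at most $2$. Their squared inner products with the block therefore sum to at most $32$. Since $\lfloor32\zeta^{-4}\rfloor+1\le1/\nu$, at most $32\zeta^{-4}$ nodes of each depth are lit.

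A term involving no lit node vanishes near $z$. At most $96\zeta^{-4}$ terms remain, each with Hessian norm at most $2(b+1)/\zeta\le2\zeta^{-2}$. Thus the sum $P_E$ of any set $E$ of terms has Hessian norm at most $192\zeta^{-6}$ on the ball $\|z\|\le4$. Since $P_E$ vanishes near zero, its value and gradient on this ball are also $O(\zeta^{-6})$.

**Extension outside the ball.** Fix a smooth radial cutoff $\chi$ that equals one for $\|z\|\le3$ and zero for $\|z\|\ge4$. Then $\|\nabla^2(\chi P_E)\|\le C_0\zeta^{-6}$ everywhere, with $C_0$ absolute.

Let $W(z)=\omega(\|z\|)$, where $\omega$ vanishes on $[0,2]$ and $\omega''$ increases smoothly to the constant value $6$ on $[5/2,\infty)$. The eigenvalues of $\nabla^2W$ at radius $r$ are $\omega''(r)$ and $\omega'(r)/r$. So $0\preceq\nabla^2W\preceq6I$ everywhere, and $\nabla^2W\succeq I$ for $\|z\|\ge3$. Define

$$[E](x)=q^{2j}\big(\chi(z)P_E(z)+C_0\zeta^{-6}W(z)\big).$$

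For $\|z\|<3$, both summands have positive semidefinite Hessians. For $\|z\|\ge3$, the second Hessian dominates the first. Hence $[E]$ is convex, with Hessian norm at most $7C_0\zeta^{-6}$. It equals $q^{2j}P_E(z)$ for $\|z\|\le2$.

### C.2 LOSSES, SIMILARITY AND QUERIES

A client $i$ in group $k$ *charges* the toll of node $uc$ if $c_k\ne(\sigma_u)_k$. In link $j$, let $E_{ij}$ be the tolls it charges, $E'_{ij}$ the other tolls, and $F_j$ the transfers. Set

$$h=\sum_{j<n}\big([F_j]+\eta[E_{ij}]+\eta[E'_{ij}]\big)+\frac\mu2\|x\|^2+\frac12\|x_n\|^2-(1+\mu)\langle a_\varnothing,x_0\rangle,$$

$$f_i=h+80\sum_{j<n}[E_{ij}].$$

The sum $[E_{ij}]+[E'_{ij}]$ depends on neither $i$ nor the table. This proves Part 1.

All summands of $h$ are convex, so $0\preceq\eta\sum_j\nabla^2[E_{ij}]\preceq\nabla^2h$. Each block belongs to at most two links, so $\mu I\preceq\nabla^2h\preceq O(\zeta^{-6})I$. Since $\mu\ge\zeta$, Part 2 follows.

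For Part 3, let $x$ be the query point or the requested minimizer. For every link with $\|z\|\le4$ at $x$, the client lists the lit nodes whose tolls it charges. There are at most $32n\zeta^{-4}$ such nodes, each named by $O(n\log b)$ bits.

From the list, anyone can form the strongly convex loss $\tilde f_i$ that charges exactly those tolls. It agrees with $f_i$ near $x$, so their values and derivatives at $x$ coincide. If $x$ minimizes $f_i+r$, then it locally minimizes $\tilde f_i+r$, and is therefore the unique global minimizer of that function. In both cases the list determines the answer.

### C.3 THE EXACT MINIMIZER

Fix a valid table. For a codeword $c\ne\sigma_{u_j}$, let $\pi_{j,c}$ be the fraction of clients charging $u_jc$. Each group contains at least $N/(2M)$ clients, so (C1) gives $\pi_{j,c}\ge t/(2M)\ge1/80$.

Put $\mu_j=\mu$ for $j<n-1$ and $\mu_{n-1}=1+\mu$. By the intermediate value theorem, there is $s_{j,c}\in(0,2\zeta)$ with

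$$(\eta+80\pi_{j,c})\,\varphi'(s_{j,c})+\mu_js_{j,c}=1. \tag{C.1}$$

For $c=\sigma_{u_j}$, put $s_{j,c}=q$. We claim that the minimizer of $\Phi$ is

$$x_0^\star=a_\varnothing,\qquad x_{j+1}^\star=q^j\sum_{c\in\mathcal C}s_{j,c}\,a_{u_jc}. \tag{C.2}$$

Since $2b\zeta=\eta$, we have $\sum_cs_{j,c}\le1-\eta-2\zeta$. At (C.2), every link has $\|y'\|\le1$ and $\|y\|\le1/q$. Hence $\|z\|<2$, and the extension has no effect. The terms of link $j$ behave as follows.

- The transfer of $u_j$ has argument at least $\eta\ge2\zeta$, so its slope is one.
- For any other $u$ of depth $j$, we have $\langle a_u,y\rangle\le\max\{2\zeta/q,\nu\}\le5\zeta/2$ and $|\sum_c\langle a_{uc},y'\rangle|\le\nu$. Its transfer has argument below $\zeta$ and slope zero.
- Tolls of nodes that are not children of $u_j$ have argument at most $\nu$ and slope zero.
- The toll of $u_{j+1}$ has slope one. No client charges it, so its weight in $\Phi$ is $\eta$.

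Block $j+1$ of $\nabla\Phi(x^\star)$ is therefore a combination of the vectors $a_{u_jc}$. For a wrong child, the coefficient vanishes by (C.1). For $u_{j+1}$, the coefficient is

$$q^j(-1+\eta)+q^{j+1}+\mu q^{j+1}=q^j(-1+2\eta+q)=0.$$

The middle term comes from the next transfer, or from $\frac12\|x_n\|^2$ in the last block. Block $0$ equals $(1+\mu)a_\varnothing-(1+\mu)a_\varnothing=0$. This proves (C.2).

### C.4 DECODING

At the origin only the linear term has a nonzero gradient, so $\Delta(0)=1+\mu$. By strong convexity, any $\varepsilon$-solution satisfies

$$\|\hat x-x^\star\|^2\le2\varepsilon(1+\mu)/\mu\le2\varepsilon/\eta.$$

Let $\tilde x$ be the minimizer for a valid table whose walk reaches a different node at depth $n_0$. The two walks then differ at every depth $j\ge n_0$. By (C.2), $\langle a_{u_j},x^\star_j\rangle=q^j$ and $\langle a_{u_j},\tilde x_j\rangle\le q^j/2$. Using $1-q^2\le4\eta$ and $e^{-5\eta}\le q^2\le e^{-4\eta}$,

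$$\|x^\star-\tilde x\|^2\ge\frac14\sum_{j=n_0}^nq^{2j}\ge\frac{q^{2n_0}(1-e^{-4})}{16\eta}\ge\frac{\sqrt\varepsilon}{17\eta}>\frac{8\varepsilon}\eta.$$

The last inequality holds because $\varepsilon\le10^{-5}$. Hence $\hat x$ is strictly closer to $x^\star$ than to any such $\tilde x$. Choosing a valid table whose minimizer is nearest to $\hat x$ recovers $u_{n_0}$. This proves Part 4. $\square$

## D PROOFS OF THEOREM 2.2 AND COROLLARY 2.3

Consider a protocol that succeeds with probability at least $2/3$ using $Q$ contacts.

**The term $N$.** In dimension one, take $h(x)=x^2/2$. Give every client the loss $h$, except for one uniformly random client, whose loss is $h(x)\pm Nx$ with a uniform sign. An $\varepsilon$-solution reveals the sign.

Until the exceptional client is contacted, the record is the same as if all losses were $h$. That client is therefore contacted with probability at most $Q/N$, and the success probability is at most $\frac12+\frac Q{2N}$. Hence $Q\ge N/3$.

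**Choice of parameters.** Let $K_0=\max\{801,C_1\}$, and put

$$\eta=\frac{80}{K-1},\qquad\Lambda=\Big\lfloor\frac{\log_2\kappa}{14}\Big\rfloor,\qquad M=\min\{N,\Lambda\},\qquad\lambda=\lfloor\Lambda/M\rfloor.$$

Then $\eta\le1/10$, $M\ge2$, $b\le2^\Lambda\le\kappa^{1/14}$, $\zeta^{-1}\le Kb$ and $\lambda t\ge\Lambda/80$. The reference in Proposition 4.2 has condition number at most

$$C_1(Kb)^7\le K^8b^7\le\kappa.$$

The instances therefore satisfy (2.1). Since $n=O(K\log(1/\varepsilon))$, their dimension is $O((Kb)^{10}\log^2(1/\varepsilon))=O(\kappa^2\log^2(1/\varepsilon))$.

**Reduction.** Draw the table from $\mathcal P_n$, and let player $k$ simulate the clients in group $k$. By Parts 1 and 3 of Proposition 4.2, any $t$ consecutive contacts form a phase. After padding, its length is

$$C=O(tBn^2\zeta^{-4}\log b)\le\kappa^{O(\alpha)}.$$

By Part 4, the players find $u_{n_0}$ with probability at least $2/3$ in $R=\lceil Q/t\rceil$ phases. Choose

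$$\ell=\Big\lceil\frac{\log_2(16Cn_0^2)}{\lambda t}\Big\rceil=O(\alpha).$$

If $R\ell<n_0$, Proposition 4.1 bounds the success probability by $1/2$, a contradiction. So $Q+t\ge tn_0/\ell$. Since $t\le N\le3Q$,

$$Q\ge\frac{tn_0}{4\ell}=\Omega\Big(\frac K\alpha\min\{N,\log\kappa\}\log\frac1\varepsilon\Big).$$

Together with $Q\ge N/3$, this proves Theorem 2.2. $\square$

**Proof of Corollary 2.3.** Consider the full-gradient iteration $K(\nabla h(x^{k+1})-\nabla h(x^k))=-\nabla\Phi(x^k)$ from $x^0=0$. When $\nabla^2h\preceq\nabla^2\Phi\preceq K\nabla^2h$ and $K>1$, Theorem 3.1 of Lu et al. (2018) gives

$$\Phi(x^k)-\Phi(x^\star)\le\frac{D_h(x^\star,0)}{\big(1+\frac1{K-1}\big)^k-1}.$$

Since $D_h(x^\star,0)\le\Delta(0)$, this method needs $O(NK\log(1/\varepsilon))$ contacts. Taking the better of it and Algorithm 1 gives the upper bound.

Theorem 2.2 matches that bound when $\varepsilon$ is fixed. It also matches it when $N\le K\log\kappa$, because then $N\le K\min\{N,\log\kappa\}$. $\square$
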